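# Entropy-Optimal Streams of Random Variates from Finite-Precision CDFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Saad and Lee showed how to turn any finite-precision cumulative distribution function (CDF) into an exact generator that attains the Knuth–Yao minimum number of random bits for one variate. Called repeatedly, their generator wastes up to two bits per call. Known methods for sequences either miss the Knuth–Yao optimum or spend time and memory at least linear in $t$ on call $t$.

This article extends the optimality guarantee to the whole stream. For any adaptively chosen sequence of finite-precision CDFs, we give an online generator that is exactly entropy-optimal for every prefix of its output, and whose call $t$ takes expected time polylogarithmic in $t$. For a fixed number format it can also run in $O(\log t)$ bits of memory, with constants that depend on the format. We then locate a memory threshold at two bits above the optimum. A total waste below $2+\delta$ bits needs only $O(\log(2t/\delta))$ bits of memory, for every format. In contrast, for large $D$ there is a CDF with $D$-bit values for which staying within $2-\varepsilon$ bits of the optimum, at all bounded stopping times, needs $tD/5-2\log(4/\varepsilon)$ bits after $t\le 2^{D/4}$ calls.

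## 1 Introduction

A random variate generator converts fair bits into a number with a prescribed distribution. Knuth and Yao [9] determined the least expected number of bits that this takes, which exceeds the Shannon entropy by less than two. Saad and Lee [14, Theorem 5.17] attain this minimum for any numerical CDF on $n$-bit numbers, using $n$ evaluations of the CDF and word-size arithmetic.

**Key Challenges.** The two-bit overhead is paid again at every call. The Knuth–Yao bound for the joint law of $t$ variates allows less than two bits in total. Refinement of generating trees attains that bound in principle [9; 14, Theorem 4.6], but it needs exact binary digits of a product of $t$ probabilities. This product has $\Theta(t)$ digits, and a change in the last of them can alter the first.

Recent work avoids the product by giving up optimality. The best guarantee we know of with logarithmic memory is a total waste of $O(\log t)$ bits, due to Draper, Harris and Saad [2].

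**This Work.** We show that optimality need not be given up. Our generators make the same $n$ CDF evaluations per call as that of Saad and Lee, and coincide with it on the first call. Throughout, CDF values are multiples of $2^{-D}$, which covers floating-point, fixed-point and posit values.

**Contributions.**

**(C1) Optimal streams in polylogarithmic time (§4.2).** Every prefix of the output is generated with exactly the Knuth–Yao minimum for its joint law. Call $t$ takes expected time $O(nD\log^3(2tD))$, with an absolute constant (Theorems 4.2 and 4.4).

**(C2) Optimal streams in logarithmic memory (§4.3).** For fixed $D$, the same generator can be run with $O(\log t)$ bits of memory and polylogarithmic time. The constants now depend on the primes that divide the probabilities (Theorem 4.5). For repeated draws from one CDF, no optimal generator has fewer states (Corollary 6.2).

**(C3) Total waste below $2+\delta$ bits with short integers (§5).** A truncated variant uses $O(\log(2t/\delta))$ bits of memory, independently of the format (Theorem 5.1). For finite-precision CDFs, this reduces the $O(\log t)$ waste of [2] to a constant.

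**(C4) A threshold at two bits (§6).** Consider repeated draws from one CDF. A generator that stays within $2-\varepsilon$ bits of the optimum at all bounded stopping times must, with constant probability, remember the state of our optimal generator up to a power of two (Theorem 6.1). For some CDFs this takes memory linear in $t$ up to $t=2^{D/4}$, so the constant 2 in (C3) cannot be lowered, even when cost is measured against the optimum.

## 2 Overview

### 2.1 What Is Lost Between Calls

Consider a coin with probabilities $3/4=(0.11)_2$ and $1/4=(0.01)_2$. Its entropy is about $0.81$ bits, and an optimal generator spends $1.5$ bits per toss. Two tosses have probabilities $9/16,3/16,3/16,1/16$ and can be generated with $2.25$ bits rather than $3$.

The saving comes from remembering how the first toss ended. The likely outcome is reached after either one bit or two. If it took one bit, the second call can repeat that outcome without reading anything, because $9/16\ge1/2$.

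### 2.2 This Work: A Single Number as State

Suppose that $T$ bits have been read and that the outputs so far have probability $P$. Everything worth remembering is contained in the number
$$A=2^{T}P.$$
The algorithms below differ only in how they represent $A$, and the lower bound shows that $A$ cannot be forgotten.

Table 1 compares the guarantees. The methods in [2, 3, 7] also accept distributions that are not dyadic.

**Table 1.** Costs after $t$ calls, for fixed $n$ and $D$. Loss is the expected number of bits read minus the entropy of the outputs.

| Method | Total loss | Memory | Expected time of call $t$ |
|---|---|---|---|
| Saad–Lee, called afresh [14] | $<2t$ | none | $O(1)$ |
| Refinement with exact products [9, 14] | optimal, $<2$ | $O(t)$ | $\tilde O(t)$ |
| Interval algorithm [7] | $<3$ | $O(t)$ | $\tilde O(t)$ |
| Randomness recycling [3] | $\varepsilon t+O(\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ |
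| Draper–Harris–Saad [2] | $O(\log t)$ | $O(\log t)$ | $\tilde O(\log t)$ |
| **Theorem 4.5** | **optimal, $<2$** | $O(\log t)$ | $O(\log^3t)$ |
| **Theorem 5.1** | $<2+\delta$ | $O(\log\frac t\delta)$ | $\mathrm{polylog}\,\frac t\delta$ |

## 3 Preliminaries

Logarithms are binary. For $z\in[0,1]$, let $[z]_\ell=\lfloor2^\ell z\rfloor \bmod 2$ and $\nu(z)=\sum_{\ell\ge0}\ell\,2^{-\ell}[z]_\ell$. Time is counted in bit operations on a random-access machine, with CDF evaluations counted separately.

**Definition 3.1.** Let $n,D\ge1$. A *$D$-bit CDF* is a map $F:\{0,1\}^n\to[0,1]$ that is nondecreasing in dictionary order, satisfies $F(1^n)=1$, and takes values that are multiples of $2^{-D}$. Its jumps are written $p(x)$, and the positive integers among the $2^Dp(x)$ are its *numerators*.

Other output formats reduce to this one through the ordering bijections of [14, §5]. A CDF with floating-point values, having $E\ge2$ exponent bits and $m$ mantissa bits, is a $D$-bit CDF with $D=2^{E-1}+m-2$.

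**Definition 3.2.** A *client* chooses each $D$-bit CDF $F_t$ as a function of the earlier outputs. This defines $P(x_1\dots x_t)=\prod_{s\le t}p_s(x_s)$.

In call $t$, an *online generator* receives $F_t$ and a state $S_{t-1}$. It reads fresh fair bits, which are its only randomness, and almost surely returns an output $X_t$ and a state $S_t$. It is *exact* if $X_{\le t}=X_1\dots X_t$ has law $P$ for all $t$. We write $T_t$ for the number of bits read in the first $t$ calls. Its *memory* is the number of bits that store $S_t$.

A client with independent randomness of its own is handled by conditioning on that randomness.

**Definition 3.3.** The *mass* of a prefix-free set $\mathcal W$ of bit strings is $z=\sum_{v\in\mathcal W}2^{-|v|}$. The set is a *packet* if it has exactly $[z]_\ell$ strings of each length $\ell$.

**Proposition 3.4** (after Knuth and Yao [9]).

(a) *For a prefix-free set $\mathcal W$ of mass $z$,*
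$$\sum_{v\in\mathcal W}|v|2^{-|v|}-\nu(z)=\sum_{\ell\ge0}\Big(2^{-\ell}\lfloor2^\ell z\rfloor-\sum_{v\in\mathcal W,\ |v|\le\ell}2^{-|v|}\Big).\tag{3.1}$$
*Every term on the right is nonnegative, and all of them vanish exactly when $\mathcal W$ is a packet.*

(b) *Draw $v$ from a finite packet of mass $z>0$ with probability $2^{-|v|}/z$, and put $a=2^{|v|}z\ge1$. Then $\Pr(a\ge2^i)\le2^{1-i}$ for all $i\ge0$, and $\mathbb E\log a<2$.*

For an output sequence $x$, let $\mathcal W(x)$ be the set of bit strings that an exact generator can read while producing $x$. This set is prefix-free and has mass $P(x)$.

**Definition 3.5.** Let $\tau$ be a bounded stopping time of the outputs. Put $\mathrm{OPT}(\tau)=\sum_x\nu(P(x))$, summed over the values $x$ of $X_{\le\tau}$. The *loss* at $\tau$ is $\mathbb ET_\tau-H(X_{\le\tau})$, where $H$ is Shannon entropy. The *regret* at $\tau$ is $\mathbb ET_\tau-\mathrm{OPT}(\tau)$.

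By Proposition 3.4, $H(X_{\le\tau})\le\mathrm{OPT}(\tau)<H(X_{\le\tau})+2$. No exact method reads fewer than $\mathrm{OPT}(\tau)$ bits on average, even if it knows the client and $\tau$ in advance. Hence $0\le\text{regret}\le\text{loss}$.

## 4 Entropy-Optimal Generators for Streams of Numerical CDFs

### 4.1 An Idealized Generator

Algorithm 1 is the refinement rule of Saad and Lee [14, Algorithms 1 and 2] with all probabilities multiplied by a state $a$. The predicate $\mathrm{Odd}(y)$ holds when $\lfloor y\rfloor$ is odd.

**Algorithm 1.** Draw$(F,a)$

```
b ← empty string;  j ← 0;  (f0, f1) ← (0, 1)
repeat n times:
    f2 ← F(b 0 1...1)                     // padded to length n
    (w0, w1) ← (f2 − f0, f1 − f2)
    if Odd(a·2^j·w0) ≠ Odd(a·2^j·w1):
        i ← the index for which Odd(a·2^j·wi) holds
    else:
        repeat  i ← RandBit();  j ← j + 1  until Odd(a·2^j·wi)
    append i to b
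    if i = 0 then f1 ← f2 else f0 ← f2
return (b, a·2^j·(f1 − f0))
```

**Lemma 4.1.** *Let $\mathcal W$ be a packet of dyadic mass $z$. From each $v\in\mathcal W$, run* Draw$(F,2^{|v|}z)$ *and append the bits it reads to $v$. Every run halts. For each $x$, the extended strings $v'$ that give output $x$ form a packet of mass $zp(x)$, and the returned state is $2^{|v'|}zp(x)$.*

The generator **Stream** starts from $A_0=1$ and sets $(X_t,A_t)\leftarrow\mathrm{Draw}(F_t,A_{t-1})$.

**Theorem 4.2.** *For every client,* Stream *is exact, $A_t=2^{T_t}P(X_{\le t})$, and every $\mathcal W(x)$ is a packet. At every bounded stopping time, its regret is zero and its loss is less than two bits.*

Theorem 4.2 is essentially [14, Theorem 4.6] applied to the joint law. The difficulty is to evaluate Odd exactly when $A_t$ has up to $tD$ digits. We give two ways to do so.

### 4.2 Exact Digits in Polylogarithmic Time

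Rounding $A_t$ to a fixed number of binary digits can change later answers. There is a different rounding that provably changes none of them for a while. For a real $y>0$ and an integer $Q\ge1$, let
$$\langle y\rangle_Q=\max_{1\le q\le Q}\lfloor qy\rfloor/q.$$
This is the largest fraction with denominator at most $Q$ that does not exceed $y$.

**Lemma 4.3.** *Let $y'=\langle y\rangle_Q$, and let $u,v,Q'$ be positive integers.*

(a) *If $u\le Q$, then $\lfloor yu/v\rfloor=\lfloor y'u/v\rfloor$.*

(b) *If $uQ'\le Q$, then $\langle yu/v\rangle_{Q'}=\langle y'u/v\rangle_{Q'}$.*

By (a), a fraction with $O(2^iD)$ bits can stand in for the state during about $2^i$ calls. By (b), it can then be renewed from a fraction twice as long. We keep one fraction for each $i$ and spread each renewal over $2^i$ calls.

**Theorem 4.4.** Stream *can be implemented so that, for every client, call $t$ makes $n$ evaluations of $F_t$ and takes expected time $O(nD\log^3(2tD))$. The memory is $O(tD\log^2(2tD))$ bits. Both constants are absolute.*

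For large $D$ and $t\le2^{D/4}$, this memory is optimal in the worst case up to logarithmic factors, by Corollary 6.2(c).

### 4.3 Exact Digits in Logarithmic Memory

For long streams, $A_t$ is better stored as its vector of prime exponents. Its leading digits can be recovered by repeated squaring. A lower bound for linear forms in logarithms limits how many digits are needed.

**Theorem 4.5.** *Fix a finite set $\mathcal P$ of odd primes. Suppose that every odd prime dividing a numerator of a submitted CDF lies in $\mathcal P$. Then* Stream *can be implemented so that its state is exactly the exponent vector of $A_t$, which occupies at most*
$$(|\mathcal P|+1)\lceil\log(tD+1)\rceil$$
*bits. Call $t$ makes $n$ evaluations of $F_t$, takes expected time $O_{\mathcal P}(nD\log^3(2tD))$, and uses expected temporary space $O_{\mathcal P}(n+D\log(2tD))$.*

If $\mathcal P$ contains all odd primes below $2^D$, the hypothesis holds for every client. This gives the entry in Table 1. The constants hidden in $O_{\mathcal P}$ are effective but very large.

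## 5 Bounded-Loss Generation by Truncating the State

The generator of Saad and Lee works at the precision of the CDF. Section 6 shows that an optimal stream generator cannot do so. A small relaxation of optimality restores short integers.

Write $a=\mu2^g$ with $1\le\mu<2$ and $g\ge0$ an integer. For an integer $k\ge2$, define
$$\mathrm{Trunc}_k(a)=\begin{cases}\lfloor2^{k-1}\mu\rfloor\,2^{g-k+1}&\text{if }g<k,\\ 1&\text{otherwise.}\end{cases}$$
The first case keeps $k$ significant digits. The second case restarts the generator, and it happens on exactly the executions that correspond to the discarded digits. For this reason truncation introduces no bias.

Given integers $2\le k_1\le k_2\le\cdots$, the generator **ShortStream** runs like Stream and applies $\mathrm{Trunc}_{k_t}$ to its state after call $t$.

**Theorem 5.1.** *For every client,* ShortStream *is exact and has the following properties.*

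(a) *At every stopping time $\tau\le N$, its loss is less than $2+\sum_{t<N}(2k_t+5)2^{-k_t}$.*

(b) *Given the earlier outputs, call $t$ reads at most $\sum_x\nu(p_t(x))$ bits on average, which is the cost of a fresh entropy-optimal generator.*

(c) *If the CDFs have floating-point values with parameters $E,m$, then call $t$ makes $n$ CDF evaluations and an expected $O(n+k_t)$ operations on integers of $O(E+m+k_t)$ bits.*

*In particular, let $0<\delta\le1$ and $k_t=10+\lceil2\log(t^2/\delta)\rceil$. Then loss and regret are below $2+\delta$ at every bounded stopping time, and the memory is $O(\log(2t/\delta))$ bits with an absolute constant.*

For example, with $k_t=64$ the state fits in 70 bits, and $2^{50}$ variates together lose less than $2.01$ bits.

## 6 Memory Lower Bounds Below Two Bits of Regret

In this section the client always submits the same CDF $F$. The generator may be designed for $F$, may use unlimited computation, and may be told $t$ at no cost. We assume that some probability $p(x_0)>0$ is not a power of two. Otherwise Stream has only the state $1$ and needs no memory.

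**Theorem 6.1.** *Suppose that a generator is exact for $F,F,\dots$ and has regret at most $2-\varepsilon$ at every bounded stopping time, where $0<\varepsilon\le2$. Put $A_t=2^{T_t}P(X_{\le t})$. For every $t$ there is a function $\psi$ such that*
$$\Pr\big(\psi(S_t)=A_t\big)\ge\varepsilon^2/16.$$
*If the regret is zero, this probability can be taken to be $1$.*

The proof stops the stream when the probability of the output lies just above a power of two. A generator that cannot fill that power of two exactly with short bit strings pays almost two extra bits. If it does fill it, then the posterior probability of its first $T_t$ bits is almost a short dyadic fraction. Bayes' rule turns this fact into a way of computing $A_t$ from $S_t$.

**Corollary 6.2.** *Under the hypotheses of Theorem 6.1, let $\mathcal S_t$ be the set of states reachable after $t$ calls.*

(a) *If the regret is zero, then $|\mathcal S_t|$ is at least the number of states that the generator of Theorem 4.5 can reach after $t$ calls.*

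(b) $\log|\mathcal S_t|\ge\frac12\log t-2\log(4/\varepsilon)-O_F(1)$.

(c) *For every sufficiently large $D$ there is a $D$-bit CDF $F$, with $n=D$, for which*
$$\log|\mathcal S_t|\ge tD/5-2\log(4/\varepsilon)\qquad(1\le t\le2^{D/4}).$$

The values of the CDF in (c) are floating-point numbers whenever $m\ge D$. At $t=\lfloor2^{D/4}\rfloor$, and for fixed $\varepsilon$, regret $2+\varepsilon$ needs $O(D)$ bits of memory, while regret $2-\varepsilon$ needs $2^{\Omega(D)}$ bits.

**Remark 6.3.** Zero regret at all deterministic times makes every $\mathcal W(x)$ a packet, and so implies zero regret at all bounded stopping times. For positive regret, the proof does use stopping times that depend on the outputs. We make no claim about generators whose positive regret is bounded only at deterministic times.

## 7 Related Work

**DDG Trees.** Optimal discrete distribution generating (DDG) trees and their refinement along a sequence are due to Knuth and Yao [9]. Algorithm 1 uses the lazy refinement rule of Saad and Lee [14], and Theorem 5.1(c) uses their digit extraction. Draper and Saad [3, Table 1.1] analyze an optimal online implementation with linear expected memory and roughly cubic total time. The second row of Table 1 credits that approach with the faster rule of [14].

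**Randomness Recycling.** The interval algorithm [7] and the recyclers of [2, 3] also carry unused randomness between calls. Letting the precision grow with $t$, and discarding the state on a rare boundary event, both appear in [2]. Those recyclers keep a reserve of random bits, which contributes a logarithmic term to their loss. The state of ShortStream holds less than two bits of unused entropy on average. The method of [2] handles computable real probabilities, which ours do not.

**Space Lower Bounds.** Draper and Saad [4] prove that a loss of $\varepsilon$ per sample requires $\Omega(\log(1/\varepsilon))$ bits of memory, by studying cycles of states. Our $\log A_t$ is what they call the information content of a DDG state. Theorem 6.1 concerns total regret, uses a different argument, and identifies what the state must contain.

**Products of Rationals.** Lohrey et al. [10] study the streaming space needed to compare a product of probabilities with a threshold, and also store products by prime exponents. Etessami, Stewart and Yannakakis [5] compare succinctly represented products through linear forms in logarithms, as we do in §4.3. The doubling blocks in §4.2 follow online multiplication [6], and rebuilding in the background is a standard device [12].

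## 8 Conclusion

For finite-precision CDFs, entropy optimality extends from one variate to an unbounded adaptive stream, at polylogarithmic cost in time and, for a fixed format, logarithmic cost in memory. Logarithmic memory independent of the format is possible when the allowed regret at bounded stopping times exceeds two bits, and impossible when it is less than two. The case of exactly two bits remains open. We have not implemented the generators, and ShortStream is the natural candidate for a library.

## A Deferred Results in §3

**Proof of Proposition 3.4.** (a) Let $m_\ell$ be the mass of the strings of length at most $\ell$. Then
$$\sum_v|v|2^{-|v|}=\sum_{\ell\ge0}(z-m_\ell),\qquad \nu(z)=\sum_{\ell\ge0}\big(z-2^{-\ell}\lfloor2^\ell z\rfloor\big).$$
Subtracting gives (3.1). Each term is nonnegative because $m_\ell$ is a multiple of $2^{-\ell}$ and is at most $z$. There are $2^\ell(m_\ell-m_{\ell-1})$ strings of length $\ell$, so all terms vanish exactly for packets.

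(b) The string $v$ has probability $1/a$. The values of $a$ are distinct, and their ratios are powers of two. Hence $\Pr(a\ge2^i)\le2^{-i}(1+\frac12+\cdots)=2^{1-i}$.

Number the strings $1,2,\dots$ by increasing length, and let $I$ be the number of $v$. Each string outweighs all later ones together, so $\Pr(I>i)\le2^{-i}$. Since $I$ is bounded, $\mathbb EI<2$. Finally, $\mathbb E\log a=H(I)\le\mathbb EI$, by Gibbs' inequality with weights $2^{-i}$. ∎

## B Deferred Results in §4

**Proof of Lemma 4.1.** Consider one iteration of the outer loop, for a fixed prefix $b$. Put $z_i=zw_i$ and $y=z_0+z_1$. Assume that the strings entering this iteration form a packet of mass $y$, as they do initially. We show that those leaving with index $i$ form a packet of mass $z_i$.

When the current string has length $\ell=|v|+j$, the test $\mathrm{Odd}(a2^jw_i)$ is the test $[z_i]_\ell=1$. Define the carry
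$$\kappa_\ell=\lfloor2^\ell y\rfloor-\lfloor2^\ell z_0\rfloor-\lfloor2^\ell z_1\rfloor\in\{0,1\}.$$
Then $\kappa_{-1}=0$ and
$$[y]_\ell+2\kappa_{\ell-1}=[z_0]_\ell+[z_1]_\ell+\kappa_\ell.\tag{B.1}$$

We claim that exactly $[z_i]_\ell$ strings of length $\ell$ leave with index $i$, and that exactly $\kappa_\ell$ go on to read another bit. By induction on $\ell$, the strings present at length $\ell$ are $[y]_\ell$ entering strings and $2\kappa_{\ell-1}$ extensions. There are four cases.

- *$\kappa_{\ell-1}=0$ and $[y]_\ell=0$.* No string is present, and the three terms on the right of (B.1) are zero.
- *$\kappa_{\ell-1}=0$ and $[y]_\ell=1$.* Exactly one of the three terms is 1. If it is $[z_i]_\ell$, the entering string leaves with index $i$. If it is $\kappa_\ell$, the two digits agree and the string reads a bit.
- *$\kappa_{\ell-1}=1$ and $[y]_\ell=0$.* The extension ending in $i$ leaves with index $i$ exactly when $[z_i]_\ell=1$. The other $2-[z_0]_\ell-[z_1]_\ell=\kappa_\ell$ extensions go on.
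- *$\kappa_{\ell-1}=1$ and $[y]_\ell=1$.* All three terms are 1. Both extensions leave, and the entering string reads a bit.

This proves the claim. Since $z_0$ and $z_1$ are dyadic, $\kappa_\ell=0$ for large $\ell$, so the iteration halts. After $n$ iterations we have $f_1-f_0=p(x)$, which gives the stated mass and state. ∎

**Proof of Theorem 4.2.** The empty string alone is a packet of mass 1. By Lemma 4.1 and induction on $t$, each $\mathcal W(x)$ is a packet of mass $P(x)$, and $A_t=2^{T_t}P(X_{\le t})$. The claims on regret and loss follow from Proposition 3.4. ∎

We record three consequences. First, digit $T_t$ of $P(X_{\le t})$ is 1, so $\lfloor A_t\rfloor$ is odd and $T_t\le tD$.

Second, let $J_t=T_t-T_{t-1}$ and $\Lambda_t=\log A_t$. Since $A_t=A_{t-1}2^{J_t}p_t(X_t)$,
$$J_t\le\log\big(A_{t-1}2^{J_t}\big)=\Lambda_t+\log\frac1{p_t(X_t)}\le\Lambda_t+D.\tag{B.2}$$

Third, call $t$ evaluates Odd at most $2n+J_t$ times. Given $X_{\le t}$, Proposition 3.4(b) bounds each moment of $\Lambda_t$ by an absolute constant. Also $\mathbb E\log(1/p_t(X_t))\le n$. Therefore
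$$\mathbb E\big[(2n+J_t+1)(1+\Lambda_t)^3\big]=O(n).\tag{B.3}$$

**Proof of Lemma 4.3.** If $u\le Q$, then $\lfloor uy\rfloor/u\le y'\le y$, so $\lfloor uy'\rfloor=\lfloor uy\rfloor$. Part (a) follows from the identity $\lfloor uy/v\rfloor=\lfloor\lfloor uy\rfloor/v\rfloor$. For (b), apply (a) with $qu$ in place of $u$, for each $q\le Q'$. ∎

**Proof of Theorem 4.4.** *Arithmetic.* Integers of $L$ bits can be multiplied and divided in time $O(L\log L)$ [8]. Consequently, all partial quotients of an $L$-bit fraction can be computed in time $O(L\log^2L)$ [15].

The same time suffices to compute $\langle y\rangle_Q$ when $y$ and $Q$ have $L$ bits. Build a product tree of the $2\times2$ matrices of the partial quotients. Descend it to find the last convergent $\alpha/\beta$ with $\beta\le Q$, and its predecessor $\alpha'/\beta'$ (formally $1/0$ if there is none). If $y=\alpha/\beta$, return $y$.

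Otherwise put $h=\lfloor(Q-\beta')/\beta\rfloor$. The fractions $\alpha/\beta$ and $(\alpha'+h\alpha)/(\beta'+h\beta)$ lie on opposite sides of $y$. They have determinant $\pm1$, and their denominators are at most $Q$ with sum greater than $Q$. No fraction with denominator at most $Q$ lies between them, so the smaller one is $\langle y\rangle_Q$.

*Stored data.* Write $A_t=\mu_t2^{g_t}$ with $1\le\mu_t<2$. We store $t$, $g_t$ and all the integers $c_s=2^Dp_s(X_s)\in[1,2^D]$. With $c(s,t)=c_{s+1}\cdots c_t$, we have
$$\mu_t=\mu_s\,c(s,t)/2^e,\qquad e=\big\lfloor\log\lfloor\mu_s\,c(s,t)\rfloor\big\rfloor\ge0.\tag{B.4}$$
For each level $i\ge0$, define
$$Q_i=2^{2^{i+2}D},\qquad R_i(s)=\langle\mu_s\rangle_{Q_i},\qquad s_i(t)=\max\{0,\ 2^i(\lfloor t/2^i\rfloor-1)\}.$$
Then $Q_{i+1}=Q_i^2$ and $0\le t-s_i(t)<2^{i+1}$.

The invariant is that $R_i(s_i(t))$ is available after call $t$, for every $i$. Since $R_i(0)=1$, only levels with $2^i\le t$ need storage.

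*Maintaining the invariant.* Let $s$ be a positive multiple of $2^i$. At the end of call $s$, we start a job that computes $R_i(s)$. Put $s'=s_{i+1}(s)$, so that $R=R_{i+1}(s')$ is available.

The job computes $u=c(s',s)$ by a product tree. Since $s-s'<2^{i+2}$, we have $u\le Q_i$ and so $uQ_i\le Q_{i+1}$. By Lemma 4.3(a), the exponent in (B.4) is $e=\lfloor\log\lfloor Ru\rfloor\rfloor$. By Lemma 4.3(b),
$$R_i(s)=\langle Ru/2^e\rangle_{Q_i}.$$

All operands have $O(2^iD)$ bits, so the job takes time $O(2^iD\log^2(2^{i+1}D))$. We run it in equal portions during calls $s+1,\dots,s+2^i$. The first $t$ with $s_i(t)=s$ is $s+2^i$, so the job finishes in time. A fraction is discarded once it has been superseded and no job is reading it.

During call $t$, at most one job is active on each level $i\le\log t$. Together the jobs cost $O(D\log^3(2tD))$ in that call. Bounding the space of each job by its total time and summing over levels gives the memory bound.

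*Evaluating Odd.* In call $t+1$, each test asks for
$$\lfloor\mu_t\,c\,2^{g_t+j}/2^D\rfloor$$
with an integer $0\le c\le2^D$. The case $c=0$ is trivial. Otherwise, take the least $i$ with $g_t+j\le2^{i+1}D$, and put $s=s_i(t)$. Then
$$u=c(s,t)\,c\,2^{g_t+j}\le2^{2^{i+1}D}\cdot2^{2^{i+1}D}=Q_i.$$
By Lemma 4.3(a), we can compute the exponent $e$ of (B.4) from $R_i(s)$, and the requested floor equals $\lfloor R_i(s)\,u/2^{e+D}\rfloor$. One more such computation gives $\lfloor A_{t+1}\rfloor$ and hence $g_{t+1}$.

By (B.2), the operands have $O(D+\Lambda_{t+1})$ bits. Each floor therefore costs $O((1+\Lambda_{t+1})^3D\log^2(2(t+1)D))$, including index arithmetic. The time bound follows from (B.3). ∎

**Proof of Theorem 4.5.** We use the rational case of Matveev's theorem [11], in the form of [1, Theorem 9.4]. Let $\alpha_1,\dots,\alpha_d$ be positive rationals, and let $h_i\ge1$ bound the natural logarithms of the numerator and denominator of $\alpha_i$. Let $b_i$ be integers with $|b_i|\le B$. If $\prod_i\alpha_i^{b_i}\ne1$, then
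$$\ln\Big|\prod_i\alpha_i^{b_i}-1\Big|>-1.4\cdot30^{d+3}d^{4.5}(1+\ln B)\,h_1\cdots h_d.\tag{B.5}$$

*State.* The number $A_t$ is a power of two times an odd integer that is at most $2^{tD}$ and has all its prime factors in $\mathcal P$. So each odd prime has exponent in $[0,tD]$. The exponent of 2 is at most 0 because $\lfloor A_t\rfloor$ is odd, and it is at least $-tD$ because $A_t\ge1$. This gives the memory bound.

Updating the state requires the exponent of each prime in $2^Dp_t(X_t)$. Repeated squaring and division find these in time $O_{\mathcal P}(D\log^2(2D))$.

*Evaluating Odd.* A nontrivial test in call $t$ asks for $\lfloor y\rfloor$, where $y=A_{t-1}2^{j-D}c$ and $1\le c\le2^D$. Let $B\ge1$ be the least bound on the absolute prime exponents of $A_{t-1}2^{j-D}$, so that $B\le tD$.

For any $K\ge1$, we can approximate $y$ to relative error $2^{-K}$ by repeated squaring in floating point. This takes $O_{\mathcal P}(\log 2B)$ multiplications at precision $K+O_{\mathcal P}(\log2B)$, because each rounding error is amplified by a factor $O(B)$.

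A first approximation gives an integer $\lambda\ge1$ with $y\le2^\lambda$. By (B.2), we may take $\lambda\le\Lambda_t+D+O(1)$.

Let $r=\lfloor y\rfloor+1$, so that $y/r\ne1$. Apply (B.5) to $y/r$, taking as the $\alpha_i$ the number 2, the primes in $\mathcal P$, and the fraction $c/r$. We obtain
$$r-y>2^{-L},\qquad L=\lceil C_{\mathcal P}(D+\lambda)\log2B\rceil,$$
for an effective constant $C_{\mathcal P}$.

Now compute $\tilde y$ with $|\tilde y-y|<2^{-L-1}$. Then $y<\tilde y+2^{-L-1}<r$, so
$$\lfloor y\rfloor=\lfloor\tilde y+2^{-L-1}\rfloor.$$
Since $\Lambda_t\le tD$, the test takes time $O_{\mathcal P}((D+\Lambda_t)\log^3(2tD))$ and space $O_{\mathcal P}((D+\Lambda_t)\log(2tD))$. The stated bounds follow from (B.3) and $\mathbb E\Lambda_t<2$. The procedure never uses $t$ itself. ∎

## C Deferred Results in §5

**Proof of Theorem 5.1.** *Exactness.* We maintain a partition of the possible strings read so far into finite packets. All strings in one packet have the same outputs, and a string $v$ in a packet of mass $z$ has state $2^{|v|}z$.

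By Lemma 4.1, Draw replaces a packet of mass $z$ by packets of masses $zp_t(x)$. Thus $X_t$ has law $p_t$ given the current packet, and hence also given the earlier outputs.

It remains to check that truncation preserves such a partition. The strings with $g<k$ correspond to the ones among the $k$ leading digits of $z$. They form a packet whose mass $z'$ is $z$ cut to $k$ significant digits, and their new states are $2^{|v|}z'$. Every other string $v$ forms a packet by itself, with mass $2^{-|v|}$ and state 1.

*Part (a).* Let $Z_t$ and $Z'_t$ be the masses of the current packet just before and just after the truncation in call $t$, with $Z'_0=1$. Since $Z_t=Z'_{t-1}p_t(X_t)$,
$$T_N=\log\frac1{P(X_{\le N})}+\log\big(2^{T_N}Z_N\big)+\sum_{t<N}\log\frac{Z_t}{Z'_t}.$$
The first term has mean $H(X_{\le N})$. The second has mean less than 2, by Proposition 3.4(b).

Given the packet before truncation, the mean of $\log(Z_t/Z'_t)$ is the entropy of its division into smaller packets. Write $k=k_t$. The strings that restart have relative masses at most $2^{-g}$, for distinct integers $g\ge k$. Their total relative mass is therefore $\sigma\le2^{1-k}$. Since $x\log(1/x)$ increases on $(0,1/4]$, the entropy is at most
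$$\sum_{g\ge k}g2^{-g}+(1-\sigma)\log\frac1{1-\sigma}\le(2k+2)2^{-k}+\frac{\sigma}{\ln 2}\le(2k+5)2^{-k}.$$

This proves (a) for $\tau=N$. For general $\tau\le N$, apply it to the client that submits point masses after time $\tau$. For that client, the outputs have entropy $H(X_{\le\tau})$ and $T_N\ge T_\tau$.

*Part (b).* Multiplying the binary expansions of $z$ and $p$ writes $zp$ as a sum of powers of two. By Kraft's inequality, some prefix-free set has strings of exactly these masses. Proposition 3.4(a) then gives $\nu(zp)\le z\nu(p)+p\nu(z)$.

Given a packet of mass $z$, the mean number of bits read in call $t$ is therefore
$$\frac1z\Big(\sum_x\nu(zp_t(x))-\nu(z)\Big)\le\sum_x\nu(p_t(x)).$$

*Part (c).* Let the state be $\mu2^g$, where $\mu$ has at most $k=k_t$ significant digits and $g<k$. For a floating-point value $f\in[0,1]$, the product $\mu f/2$ is less than 1, has at most $m+k+1$ significant digits, and is a multiple of $2^{-D-k}$. It is thus exactly representable with $E$ exponent bits and $m+k$ mantissa bits.

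Each test in Draw asks for digit $g+j+1$ of the difference of two such products. Saad and Lee [14, Theorem 5.16 and Algorithms 3–4] extract any digit of a difference in $(0,1)$ of two floats in $[0,1]$, using $O(1)$ operations on integers as wide as the floats. A zero difference is trivial.

For the final difference, digit $g+J_t+1$ is 1. A scan of the digits up to that position finds the leading one, and $k$ further extractions give the truncated state. The total is $O(n+J_t+k)$ operations, and $\mathbb EJ_t<n+2$ by (b).

*The schedule.* For $k\ge10$ we have $2k+5\le2^{k/2}$. Hence $(2k_t+5)2^{-k_t}\le\delta/(32t^2)$, and these terms sum to less than $\delta$. The state takes at most $k_t+\lceil\log k_t\rceil$ bits, together with a counter for $t$. ∎

## D Deferred Results in §6

**Proof of Theorem 6.1.** Put $\rho=2-\varepsilon$. Let $d\ge0$ be the least integer with $2^{-d}\le\varepsilon/2$, and define
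$$\beta=1-\frac{\rho}{2-2^{-d}}.$$
Then $2^{-d}>\varepsilon/4$ and $\beta\ge\varepsilon/4$. If $\rho=0$, then $d=0$ and $\beta=1$. It therefore suffices to find $\psi$ that succeeds with probability at least $2^{-d}\beta$.

*Step 1: stopping just above a power of two.* For an integer $h\ge\max(t,d,1)$, let $\tau_h$ be the first time $u\ge h$ at which
$$P(X_{\le u})=2^{-j}(1+\theta)\quad\text{with } j\in\mathbb Z \text{ and } 0\le\theta<2^{-h}.$$

This time is almost surely finite. Indeed, $p(x_0)$ is rational and not a power of two, so $\log p(x_0)$ is irrational. For some $K$, its first $K$ multiples meet every arc of length $\log(1+2^{-h})$ in $\mathbb R/\mathbb Z$. Almost surely $x_0$ occurs $K$ times in a row after time $h$, and the stream has stopped by the end of that run.

Let $r(x)\ge0$ be the quantity (3.1) for $\mathcal W(x)$. The regret at $\min(\tau_h,N)$ is at least the sum of $r(x)$ over the values $x$ of $X_{\le\tau_h}$ that have length at most $N$. Letting $N\to\infty$ gives
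$$\sum_xr(x)\le\rho,\tag{D.1}$$
where $x$ ranges over all values of $X_{\le\tau_h}$.

*Step 2: the power of two is often filled exactly.* Fix such an $x$, with $P(x)=2^{-j}(1+\theta)$. For $0\le i\le d$, let
$$\sigma_i=\sum_{v\in\mathcal W(x),\ |v|\le j+i}2^{j-|v|}.$$
This is a multiple of $2^{-i}$ and is at most $1+\theta<1+2^{-i}$, so $\sigma_i\le1$. Call $x$ *filled* if $\sigma_d=1$.

If $x$ is not filled, then $\sigma_i\le1-2^{-i}$ for every $i\le d$. The terms $\ell=j,\dots,j+d$ of (3.1) then give
$$r(x)\ge\sum_{i=0}^d2^{-j}(1-\sigma_i)\ge2^{-j}(2-2^{-d})\ge P(x)\,\frac{2-2^{-d}}{1+2^{-h}}.$$
By (D.1), $X_{\le\tau_h}$ is filled with probability at least $\beta-o(1)$ as $h\to\infty$.

*Step 3: the limiting posterior has an atom.* Let $W$ be the string read in the first $t$ calls. For $u\ge t$, let $\pi_u$ be the value of $\Pr(W=w\mid X_{\le u})$ at $w=W$. For each of the countably many $w$, this conditional probability is a bounded martingale in $u$. Hence $\pi_u$ converges almost surely to a limit $\pi_\infty$.

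Suppose that $x$ is filled, and call $v\in\mathcal W(x)$ *short* if $|v|\le j+d$. For each possible value $w$ of $W$,
$$\Pr(W=w\mid X_{\le\tau_h}=x)=\frac1{1+\theta}\sum_{v\in\mathcal W(x),\ v\text{ extends }w}2^{j-|v|}.$$
The short strings contribute a multiple of $2^{-d}$ in $[0,1]$ to the sum. The others contribute at most $\theta$, because $x$ is filled.

Given $x$, the string actually read is short with probability $1/(1+\theta)$. In that case the multiple is positive for $w=W$, so $\pi_{\tau_h}$ lies within $2^{-h}$ of the set
$$\Gamma=\{i2^{-d}:1\le i\le2^d\}.$$

By Step 2, this event has probability at least $\beta-o(1)$. It therefore occurs for infinitely many $h$ with probability at least $\beta$. Since $\tau_h\ge h$, it follows that $\Pr(\pi_\infty\in\Gamma)\ge\beta$. So for some $\gamma\in\Gamma$,
$$\Pr(\pi_\infty=\gamma)\ge2^{-d}\beta.\tag{D.2}$$

*Step 4: recovering $A_t$ from the state.* Let $Y_u=X_{t+1}\dots X_u$. Let $P_s(y)$ be the probability that calls $t+1,\dots,u$ output $y$ when $S_t=s$. Exactness gives $P(X_{\le u})=P(X_{\le t})P(Y_u)$, so by Bayes' rule
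$$\pi_u=\frac{2^{-T_t}P_{S_t}(Y_u)}{P(X_{\le t})P(Y_u)}=\frac1{A_t}\cdot\frac{P_{S_t}(Y_u)}{P(Y_u)}.$$

Let $U$ be the sequence of bits still unread after call $t$. Each $Y_u$ is a function of $(S_t,U)$, and hence so is
$$G(S_t,U)=\frac1\gamma\limsup_{u\to\infty}\frac{P_{S_t}(Y_u)}{P(Y_u)}.$$
By (D.2), $G(S_t,U)=A_t$ with probability at least $2^{-d}\beta$.

The pair $(S_t,A_t)$ is a function of $W$, and $U$ is independent of $W$. By Fubini's theorem, some fixed sequence $U_0$ satisfies $\Pr(G(S_t,U_0)=A_t)\ge2^{-d}\beta$. Take $\psi=G(\cdot,U_0)$. ∎

**Proof of Corollary 6.2.** (a) With zero regret, every $\mathcal W(x)$ is a packet. The possible values of $A_t$ are then the numbers $2^\ell P(x)$ with $[P(x)]_\ell=1$, for $x$ of length $t$. These are exactly the states of the generator of Theorem 4.5. Each has positive probability, so each lies in $\psi(\mathcal S_t)$.

For (b) and (c), call the odd integer $q$ the *odd part* of a dyadic rational $q2^e$. Let $M_t$ be the largest probability with which the odd part of $P(X_{\le t})$ takes any one value. Since $A_t$ has the same odd part,
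$$\varepsilon^2/16\le\Pr\big(A_t\in\psi(\mathcal S_t)\big)\le|\mathcal S_t|\,M_t.\tag{D.3}$$

(b) Some odd prime divides $2^Dp(x_0)$. It does not divide every numerator, because the numerators sum to $2^D$. Its exponent in $P(X_{\le t})$ is therefore a sum of $t$ independent copies of a nonconstant integer random variable. By the Kolmogorov–Rogozin inequality [13], such a sum takes each value with probability $O_F(t^{-1/2})$. Now apply (D.3).

(c) Let $q_1<q_2<\cdots$ be the odd primes, and let $K$ be the largest integer with $q_1+\dots+q_K\le2^D$. Give $K$ outcomes the probabilities $q_i2^{-D}$. Divide the remaining mass, which is less than $q_{K+1}2^{-D}$, among outcomes of probability $2^{-D}$. There are at most $2^D$ outcomes, so this defines a $D$-bit CDF with $n=D$.

Since $q_i\ge2i+1$, we have $K\le2^{D/2}$. Chebyshev's bound then gives $q_{K+1}=O(D2^{D/2})$. The odd part of $p(X_1)$ is either 1 or a prime, and it takes each value with probability at most
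$$\eta=q_{K+1}2^{-D}=O(D2^{-D/2}).$$

By unique factorization, the odd part of $P(X_{\le t})$ determines the multiset of the odd parts of its $t$ factors. Thus, for $t\le2^{D/4}$ and sufficiently large $D$,
$$M_t\le t!\,\eta^t\le(t\eta)^t\le2^{-tD/5}.$$
The claim follows from (D.3). ∎
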